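# AVCO: Action-Value Consistent Offline Reinforcement Learning and the Minimax Worth of the Behavior Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) is limited by the error of the learned model. The VIPO algorithm (Chen et al., 2025) trains the model to reproduce the value function of the behavior policy, which can be learned directly from the data. We determine, up to absolute constants, how much this second use of the data can help any algorithm. Let $\Delta$ be the largest improvement over the behavior policy among policies with concentrability at most $C$. Let $\mathsf m$ be the squared model error, including misspecification, and let $\mathsf v$ be the corresponding statistical term for the value class. With a model class alone, the minimax regret is $\min\{\Delta,\sqrt{\mathsf m}\}$. This does not change if the behavior policy's *state* values are known exactly. If its *action* values lie in a known class, the minimax regret becomes
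$$\min\{\Delta,\ \sqrt{\mathsf m},\ \sqrt{C\Delta\,\mathsf m+\mathsf v}\}.$$
For bounded $C$, the model error that still permits improvement therefore grows from order $\Delta$ to order $\sqrt\Delta$. One algorithm, AVCO, attains this rate without knowing $C$ or $\Delta$. It needs no Bellman completeness or density ratios, and with high probability it is no worse than the behavior policy.

## 1 Introduction

Offline RL is often used to improve a policy that already works well. The available gain is then small, and a learned model can easily be wrong by more than that gain. Worst-case guarantees for model-based methods say nothing in this regime.

Chen et al. (2025) propose to use the data twice. Their algorithm fits a model by likelihood, fits the behavior value function $V^\mu$ by temporal differences, and penalizes the model when it disagrees with that fit. The method performs well empirically. However, its error bound assumes a correct model class and grows with the penalty weight, so it does not show that the penalty helps. The behavior value function is an attractive anchor because it can be learned on-policy. But it describes only the policy that we want to replace. What does it reveal about the policies that we want to find?

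We answer this with matching upper and lower bounds. Normalize values to $[0,1]$ and let $H$ be the effective horizon. Suppose we have $N$ transitions, a model class $\mathcal P$ with Hellinger misspecification $\epsilon$, and a value class $\mathcal F$. Put
$$\mathsf m=CH\Big(\epsilon^2+\frac{\log|\mathcal P|}{N}\Big),\qquad \mathsf v=\frac{CH\log|\mathcal F|}{N}.$$

| Information besides $\mathcal P$ and the data | Minimax regret |
|---|---|
| None | $\min\{\Delta,\sqrt{\mathsf m}\}$ |
| $V^\mu$ exactly | $\min\{\Delta,\sqrt{\mathsf m}\}$ |
| $Q^\mu\in\mathcal F$ | $\min\{\Delta,\sqrt{\mathsf m},\sqrt{C\Delta\,\mathsf m+\mathsf v}\}$ |

No logarithmic factors are hidden. The result has two consequences.

First, no penalty on state values can improve the worst case, whatever its weight and however it is optimized.

Second, consistency with action values multiplies the model error by $\sqrt{C\Delta}$. The better the behavior policy, the less the model's errors matter. Here $\Delta$ is measured only at the initial distribution and only among covered policies. The behavior policy may be very poor at some states, and the optimal policy need not be covered.

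The reason is a structural fact. Once a model has the right $Q^\mu$, its errors act on a policy $\pi$ only through the fluctuations of the gain $V^\pi-V^\mu$. We show that for every covered policy these fluctuations have total variance at most $8C\Delta$, with no horizon factor.

## 2 Related Work

**Model-free offline RL.** Guarantees under partial coverage usually need Bellman completeness (Xie et al., 2021) or a realizable density ratio (Zhan et al., 2022). Value realizability alone is insufficient (Foster et al., 2022). Even $Q^\star$-realizability together with completeness is insufficient (Liu et al., 2026). One-step methods use only $Q^\mu$ (Brandfonbrener et al., 2021), but they miss improvements that require several coordinated changes. Our value estimator is a tournament, as in Xie and Jiang (2021) and van der Laan et al. (2026). It uses a fitted model only to weight residuals, an idea from instrumental-variable estimation (Newey, 1990; Ghassami et al., 2025).

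**Model-based offline RL.** With a correct model class, pessimism competes with every covered policy (Uehara and Sun, 2022). Pessimism relative to a baseline adds safe improvement (Petrik et al., 2016; Bhardwaj et al., 2023). The closest bound to ours is that of Wang et al. (2024), also for a correct class. In our notation it has the form $\sqrt{\mathsf m\cdot\mathrm{Var}}+\mathsf m$, where Var is the variance of the comparator's return. That variance can be constant however small $\Delta$ is. We replace it by the variance of the gain and allow misspecification.

Value-aware model losses are due to Farahmand et al. (2017) and Grimm et al. (2020). Correcting a wrong model with true values appears in Abbeel et al. (2006) and Rakhsha et al. (2022, 2024), who query the true system repeatedly. Subtracting a reference value is the idea behind reward shaping (Ng et al., 1999; Cheng et al., 2021) and the reference-advantage decomposition (Zhang et al., 2020). We use these ideas. To our knowledge, the variance bound, the resulting minimax rates, and the separation between state and action values are new.

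## 3 Preliminaries

### 3.1 Offline Reinforcement Learning

The state and action spaces are finite, and their sizes never enter our bounds. The discount is $\gamma$, the horizon is $H=1/(1-\gamma)$, and the initial distribution $\rho_0$ is known. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. Write $x=(s,a)$ and $z=(r,s')$. The true law of $z$ given $x$ is $P^\star_x$.

Policies are stationary and may be randomized. A policy $\pi$ has values $V^\pi$ and $Q^\pi$, return $J(\pi)=\rho_0V^\pi$, and normalized discounted occupancy $d_\pi$. We write
$$\pi[\phi](s)=\sum_a\pi(a|s)\phi(s,a),\qquad \langle\phi\rangle_\pi=H\,\mathbb E_{d_\pi}\phi .$$
For every state function $u$, telescoping gives
$$\langle u(s)-\gamma P^\star_xu\rangle_\pi=\rho_0u. \tag{1}$$

The behavior policy $\mu$ is known. As in Chen et al. (2025), the data are $N=2n$ i.i.d. tuples with $x\sim d_\mu$ and $z\sim P^\star_x$. For $C\ge1$ define
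$$\Pi_C=\{\pi:d_\pi\le Cd_\mu\},\qquad J_C=\max_{\pi\in\Pi_C}J(\pi),\qquad \Delta_C=J_C-J(\mu).$$
The regret of $\hat\pi$ is $J_C-J(\hat\pi)$. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.

### 3.2 Models and Their Errors

A model $P$ assigns to each $x$ a law $P_x$ of $z$, with rewards in $[0,1-\gamma]$. Its values are $V_P^\pi$, $Q_P^\pi$ and $J_P(\pi)$. Let
$$h^2(p,p')=\sum_z\big(\sqrt{p(z)}-\sqrt{p'(z)}\big)^2,\qquad h_P(x)=h(P_x,P_x^\star).$$
For continuous rewards, read sums as integrals of densities. Since $h^2$ is at most the Kullback–Leibler divergence, $\mathbb E_{d_\mu}h_P^2$ is at most the excess negative log-likelihood of $P$.

The total variance of a state function $u$ along $\pi$, and that of the gain, are
$$\mathbb V_\pi(u)=\big\langle \mathrm{Var}_{P^\star_x}(\gamma u(s'))\big\rangle_\pi,\qquad \Lambda_\pi=\mathbb V_\pi(V^\pi-V^\mu).$$

### 3.3 General Function Approximation

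The learner has a finite model class $\mathcal P$ and a finite class $\mathcal F$ of functions $f:\mathcal S\times\mathcal A\to[0,1]$. Put
$$V_f=\mu[f],\qquad T_f(x,z)=f(x)-r-\gamma V_f(s'),\qquad e_f(x)=P^\star_xT_f .$$
Then $|T_f|\le1$ and $e_{Q^\mu}=0$.

**Assumption 3.1 (Approximate model).** For known $\epsilon,\bar\epsilon\ge0$, some $\bar P\in\mathcal P$ satisfies
$$\mathbb E_{d_\mu}h_{\bar P}^2\le\epsilon^2,\qquad \max_\pi\mathbb E_{d_\pi}h_{\bar P}^2\le\bar\epsilon^2 .$$

**Assumption 3.2 (Behavior realizability).** $Q^\mu\in\mathcal F$.

Measuring misspecification under all policies is standard under partial coverage (Xie et al., 2021). If every policy lies in $\Pi_C$, the second condition follows from the first with $\bar\epsilon^2=C\epsilon^2$.

## 4 Our Method

### 4.1 Model and Value Function Learning

Fix a failure probability $\delta\in(0,1)$. We build an ensemble from the first half of the data. Likelihood ratios are fragile under misspecification, so we use a bounded substitute (Baraud et al., 2017; Suresh, 2021). With $0/0=0$ and $K_0=\epsilon^2+\log(2|\mathcal P|/\delta)/n$, let
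$$S_{\rm mod}(P,P')=\frac1n\sum_{i\le n}\frac{P'_{x_i}(z_i)-P_{x_i}(z_i)}{P'_{x_i}(z_i)+P_{x_i}(z_i)},\qquad \mathcal E=\Big\{P\in\mathcal P:\max_{P'\in\mathcal P}S_{\rm mod}(P,P')\le11K_0\Big\}.$$

**Proposition 4.1.** With probability at least $1-\delta/2$, we have $\bar P\in\mathcal E$, and every $P\in\mathcal E$ satisfies $\mathbb E_{d_\mu}h_P^2\le K:=110K_0$.

Choose any $\hat P\in\mathcal E$ using only the first half. Set
$$\beta=\log(2|\mathcal F|/\delta)/n,\qquad \kappa=K+\beta,\qquad \tau=\beta/\kappa .$$
For $f,g\in\mathcal F$, define
$$\hat e(x)=\hat P_x(T_f-T_g),\qquad q(x)=\hat P_x(T_f-T_g)^2+\tau\hat P_x(T_f+T_g)^2,\qquad w_{f,g}=\frac{\hat e}{|\hat e|+q}.$$
The model thus predicts where two candidates have different Bellman errors. The second half of the data decides between them:
$$S_{\rm val}(f,g)=\frac1n\sum_{i>n}w_{f,g}(x_i)\,(T_f+T_g)(x_i,z_i),\qquad \hat{\mathcal F}=\Big\{f\in\mathcal F:\max_{g\in\mathcal F}S_{\rm val}(f,g)\le12\kappa\Big\}.$$

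**Proposition 4.2.** Given the event of Proposition 4.1, the following hold with probability at least $1-\delta/2$. First, $Q^\mu\in\hat{\mathcal F}$. Second, for all $f\in\hat{\mathcal F}$, $C\ge1$ and $\pi\in\Pi_C$, with $u=V_f-V^\mu$ and $k=CH\kappa$,
$$|\rho_0u|+\mathbb V_\mu(u)\lesssim H\kappa+\sqrt{H\beta}, \tag{2}$$
$$\langle|e_f|\rangle_\pi\lesssim k+\sqrt{k\big(\Lambda_\pi+C\sqrt{H\beta}\big)}+\sqrt{CH\beta}. \tag{3}$$

### 4.2 Theoretical Foundation

The next proposition connects the room for improvement to the variance of the gain.

**Proposition 4.3 (Variance of the gain).** For all $C\ge2$ and $\pi\in\Pi_C$,
$$\Lambda_\pi\le8C\Delta_C .$$

It yields a simulation lemma for any model, however the model was trained. Define the action-value inconsistency $\mathcal L_Q(P)=\mathbb E_{d_\mu}(Q_P^\mu-Q^\mu)^2$.

**Theorem 4.4 (Simulation under consistency).** Let $P$ be any model, let $C\ge2$, and put $m=CH\,\mathbb E_{d_\mu}h_P^2$. For every $\pi\in\Pi_C$,
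$$|J_P(\pi)-J(\pi)|\le17\sqrt{C\Delta_C\,m}+28\,m+15H\sqrt{C\,\mathcal L_Q(P)} .$$

Without consistency, the error can be of order $\sqrt m$. Theorem 4.4 therefore justifies a loss of the VIPO form, likelihood plus inconsistency, provided that the inconsistency is measured on action values.

### 4.3 Algorithm

We impose consistency by construction. For $P\in\mathcal E$, $f\in\hat{\mathcal F}$ and $\eta\in(0,1/24]$, let $V^\pi_{f,P,\eta}$ be the solution in $[0,1]^{\mathcal S}$ of
$$V=\mathrm{clip}_{[0,1]}\ \pi\big[f+\Psi(V-V_f)\big],\qquad \Psi(W)(x)=\gamma P_xW-\eta\,\mathrm{Var}_{P_x}(\gamma W). \tag{4}$$
The model propagates only the gain $V-V_f$, and it pays a penalty for the variance of that gain. For $\pi=\mu$ the solution is $V_f$, so the model and the data agree on the behavior policy.

With $b=H\bar\epsilon^2$, define two lower bounds on the improvement:
$$\mathrm{LB}_0(\pi)=\min_{P\in\mathcal E}\big[J_P(\pi)-J_P(\mu)\big]-68\sqrt b,$$
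$$\mathrm{LB}_1(\pi)=\sup_{0<\eta\le1/24}\Big\{\min_{f\in\hat{\mathcal F},\,P\in\mathcal E}\rho_0\big(V^\pi_{f,P,\eta}-V_f\big)-\frac{2b}{\eta}\Big\}.$$

**Proposition 4.5.** Equation (4) has a unique solution. For all $\pi,P,f,\eta$,

- (a) $|J_P(\pi)-J(\pi)|\le34\sqrt{\langle h_P^2\rangle_\pi}$;
- (b) $\rho_0V^\pi_{Q^\mu,P,\eta}\le J(\pi)+2\langle h_P^2\rangle_\pi/\eta$;
- (c) $J(\pi)-\rho_0V^\pi_{f,P,\eta}\le3\langle|e_f|\rangle_\pi+15\eta\,\mathbb V_\pi(V^\pi-V_f)+7\langle h_P^2\rangle_\pi/\eta$.

**Algorithm 1 (AVCO).**

1. Compute $\mathcal E$ from the first half of the data and $\hat{\mathcal F}$ from the second half. Return $\mu$ if either is empty.
2. Let $\mathrm{LB}=\max\{\mathrm{LB}_0,\mathrm{LB}_1\}$. Find $\tilde\pi$ with $\mathrm{LB}(\tilde\pi)\ge\sup_\pi\mathrm{LB}(\pi)-1/N$.
3. Return $\hat\pi=\tilde\pi$ if $\mathrm{LB}(\tilde\pi)>0$, and $\hat\pi=\mu$ otherwise.

**Theorem 4.6 (Safe improvement).** Under Assumptions 3.1 and 3.2, the following holds with probability at least $1-\delta$. We have $J(\hat\pi)\ge J(\mu)$, and simultaneously for all $C\ge2$,
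$$J_C-J(\hat\pi)\lesssim\min\big\{\Delta_C,\ \sqrt{\mathsf m},\ \sqrt{C\Delta_C\,\mathsf m+\mathsf v}\big\}, \tag{5}$$
where
$$\mathsf m=CH\Big(\epsilon^2+\frac{\log(2|\mathcal P|/\delta)}N\Big)+H\bar\epsilon^2,\qquad \mathsf v=\frac{CH\log(2|\mathcal F|/\delta)}N .$$
Moreover, every $\pi\in\Pi_C$ satisfies
$$J(\pi)-J(\hat\pi)\lesssim\sqrt{(\mathsf m+\mathsf v)\big(\Lambda_\pi+\sqrt{C\mathsf v}\big)}+\mathsf m+\mathsf v+\sqrt{\mathsf v}. \tag{6}$$

### 4.4 Minimax Theorem

Fix $\gamma\ge1/2$, $C\ge4$, $\Delta\in(0,1]$, $\epsilon\ge0$, and integers $M,F\ge2$. Consider all instances with $|\mathcal P|\le M$ and $\Delta_C\le\Delta$ that satisfy Assumption 3.1 with $\bar\epsilon^2=C\epsilon^2$. The minimax regret is the infimum of the regret levels that some learner meets, with probability at least $0.9$, on every such instance. We denote it by

- $\mathfrak R_0$ if the learner receives nothing further;
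- $\mathfrak R_V$ if it also receives $V^\mu$;
- $\mathfrak R_Q$ if it also receives a class $\mathcal F\ni Q^\mu$ with $|\mathcal F|\le F$.

**Theorem 4.7 (Minimax regret).** With $\mathsf m=CH(\epsilon^2+\log M/N)$ and $\mathsf v=CH\log F/N$,
$$\mathfrak R_0\asymp\mathfrak R_V\asymp\min\{\Delta,\sqrt{\mathsf m}\},\qquad \mathfrak R_Q\asymp\min\big\{\Delta,\sqrt{\mathsf m},\sqrt{C\Delta\,\mathsf m+\mathsf v}\big\}.$$
The lower bounds hold even if the learner also knows $V^\mu$, $d_\mu$, the rewards, and the entire state-to-state transition kernel of $\mu$.

**Remark.** Suppose the goal is to recover all but a small constant fraction of $\Delta$, and $C\Delta\le1$. Theorem 4.7 gives the following requirements, each necessary and sufficient up to constants.

| | Misspecification $\epsilon^2$ | Sample size $N$ |
|---|---|---|
| Model, with or without $V^\mu$ | $\Delta^2/(CH)$ | $CH\log M/\Delta^2$ |
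| Model and $Q^\mu$ | $\Delta/(C^2H)$ | $C^2H\log M/\Delta$ |

If $Q^\mu$ must be learned from $\mathcal F$, the second row needs a further $CH\log F/\Delta^2$ samples. The expensive $\Delta^{-2}$ term then involves only the value class.

## 5 Conclusion

We determined the worst-case worth of the behavior value function to a model-based offline learner. State values give no gain. Action values reduce the effect of model error by the factor $\sqrt{C\Delta}$, and no method can extract more from them. For practice, the analysis suggests measuring inconsistency on action values and penalizing the variance of the gain during planning.

# Appendix

## A Proof of the Theorems

We begin with three tools. Lemma A.1 is a standard mean-to-variance inequality, of the kind used by Wang et al. (2024). Lemma A.2 is a version of the total variance argument of Azar et al. (2013).

**Lemma A.1.** Let $h=h(p,p')$. If $\phi$ takes values in an interval of length $B$, then
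$$|p'\phi-p\phi|\le2h\sqrt{\mathrm{Var}_p\phi}+Bh^2,\qquad \mathrm{Var}_{p'}\phi\le2\mathrm{Var}_p\phi+2B^2h^2 .$$
If $|\phi|\le B$, then $p'\phi^2\le2p\phi^2+2B^2h^2$.

*Proof.* For the first claim, center $\phi$ at $p\phi$ and write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Then apply Cauchy–Schwarz. The third claim follows from $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$. Applying it to $\phi-p\phi$ gives the second. ∎

**Lemma A.2.** For $u:\mathcal S\to[-1,1]$, let $\mathsf d=u-\gamma\pi[P^\star u]$. Then $\mathbb V_\pi(u)\le2\langle|\mathsf d|\rangle_\pi$. Also,
$$\big\langle\mathrm{Var}_{P^\star_x}(r+\gamma V^\pi(s'))\big\rangle_\pi\le2 .$$

*Proof.* We have $\mathrm{Var}_{P_x^\star}(\gamma u)\le\gamma P_x^\star u^2-(\gamma P_x^\star u)^2$. By Jensen's inequality,
$$\pi[(\gamma P^\star u)^2]\ge(u-\mathsf d)^2\ge u^2-2|\mathsf d| .$$
Applying (1) to $u^2$ proves the first claim.

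For $y=r+\gamma V^\pi(s')$, we have $y^2\le2r+\gamma V^\pi(s')^2$ and $\pi[(P^\star y)^2]\ge(V^\pi)^2$. By (1), the second quantity is at most $2J(\pi)\le2$. ∎

**Lemma A.3.** Let $P$ be a model and $c\ge0$ a function of $x$. If $D:\mathcal S\to[0,1]$ satisfies
$$D\le\pi\Big[c+\gamma PD+\tfrac\gamma{12}\mathrm{Var}_PD\Big],$$
then $\rho_0D\le3\langle c\rangle_\pi+22\langle h_P^2\rangle_\pi$.

*Proof.* The function $\varphi(y)=y+y^2$ is increasing, convex and $3$-Lipschitz on $[0,1]$, and $\varphi(0)=0$. Hence
$$\varphi(D)\le\pi\Big[3c+\gamma\varphi(PD)+\tfrac\gamma4\mathrm{Var}_PD\Big].$$
Write $h=h_P$ and $\sigma^2=\mathrm{Var}_{P^\star}D$. Since $\varphi(P^\star D)=P^\star\varphi(D)-\sigma^2$, Lemma A.1 gives
$$\varphi(PD)+\tfrac14\mathrm{Var}_PD\le P^\star\varphi(D)-\sigma^2+3(2h\sigma+h^2)+\tfrac12(\sigma^2+h^2)\le P^\star\varphi(D)+22h^2 .$$
Apply (1) to $\varphi(D)$ and use $D\le\varphi(D)$. ∎

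We also use an identity. For any $f$ and $\pi$, with $U=V^\pi-V_f$, the definition of $e_f$ gives
$$V^\pi=\pi\big[f-e_f+\gamma P^\star U\big]. \tag{7}$$

### Proof of Theorem 4.4

Take $f=Q_P^\mu$. Let $u=V_f-V^\mu$, $U=V^\pi-V_f$ and $D=V^\pi-V_P^\pi$. The Bellman equations of $P$ give $V_P^\pi=\pi[f+\gamma P(U-D)]$. Subtracting this from (7) yields
$$|D|\le\pi[c+\gamma P|D|],\qquad c=|e_f|+|\gamma(P^\star-P)U| .$$
Let $\sigma(\cdot)$ denote the standard deviation under $P_x^\star$. By Lemma A.1 and $h_P\le\sqrt2$,
$$c\le|e_f|+2h_P\,\sigma\big(\gamma(V^\pi-V^\mu)\big)+2\sqrt2\,\sigma(\gamma u)+2h_P^2 .$$

By (1) and Jensen's inequality,
$$\gamma\,\mathbb E_{d_\mu}P^\star u^2\le\mathbb E_{d_\mu}u^2\le\mathcal L_Q .$$
Hence $\mathbb E_{d_\mu}\sigma(\gamma u)^2\le\mathcal L_Q$. Since $e_f=(f-Q^\mu)-\gamma P^\star u$, we also have $\mathbb E_{d_\mu}e_f^2\le4\mathcal L_Q$.

Every $\phi$ satisfies $\langle|\phi|\rangle_\pi\le H\sqrt{C\,\mathbb E_{d_\mu}\phi^2}$, and $\langle h_P^2\rangle_\pi\le m$. Cauchy–Schwarz and Proposition 4.3 now give
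$$\langle c\rangle_\pi\le(2+2\sqrt2)H\sqrt{C\mathcal L_Q}+2\sqrt{8C\Delta_C\,m}+2m .$$
Lemma A.3, applied to $|D|$, completes the proof. ∎

### Proof of Theorem 4.6

Work on the events of Propositions 4.1 and 4.2.

**Safety.** We have $\bar P\in\mathcal E$, $Q^\mu\in\hat{\mathcal F}$, and $\langle h_{\bar P}^2\rangle_\pi\le b$ for all $\pi$. Proposition 4.5(a) and (b) therefore give $\mathrm{LB}(\pi)\le J(\pi)-J(\mu)$ for all $\pi$. Thus $J(\hat\pi)\ge J(\mu)$, and the regret is at most $\Delta_C$. Also, for every $\pi$ and $j\in\{0,1\}$,
$$J(\pi)-J(\hat\pi)\le J(\pi)-J(\mu)-\mathrm{LB}_j(\pi)+1/N. \tag{8}$$

**The model-only bound.** Fix $\pi\in\Pi_C$. For $P\in\mathcal E$, both $\langle h_P^2\rangle_\pi$ and $\langle h_P^2\rangle_\mu$ are at most $CHK$. By Proposition 4.5(a), the right side of (8) with $j=0$ is at most
$$68\big(\sqrt{CHK}+\sqrt b\big)+1/N\lesssim\sqrt{\mathsf m}.$$

**The consistent bound.** Put $k=CH\kappa$, $k'=k+b$ and $Z=\Lambda_\pi+C\sqrt{H\beta}$. For $f\in\hat{\mathcal F}$ and $u=V_f-V^\mu$, inequality (2) gives
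$$\mathbb V_\pi(V^\pi-V_f)\le2\Lambda_\pi+2C\,\mathbb V_\mu(u)\lesssim Z+k .$$
Combining Proposition 4.5(c) with (2) and (3), we get for every $\eta\in(0,1/24]$
$$J(\pi)-J(\mu)-\mathrm{LB}_1(\pi)\lesssim k+\sqrt{kZ}+\sqrt{CH\beta}+\eta Z+k'/\eta .$$
Choose $\eta=\min\{1/24,\sqrt{k'/Z}\}$. Since $k'\asymp\mathsf m+\mathsf v$ and $CH\beta\asymp\mathsf v$, inequality (8) gives (6).

**The minimum.** If $\sqrt{C\Delta_C\mathsf m+\mathsf v}\ge\min\{\Delta_C,\sqrt{\mathsf m}\}$, then (5) is already proved. Otherwise
$$C\Delta_C<1,\qquad \sqrt{\mathsf v}<\Delta_C\le1,\qquad \mathsf m<\Delta_C .$$
Take $\pi\in\Pi_C$ attaining $J_C$. By Proposition 4.3, $\Lambda_\pi+\sqrt{C\mathsf v}\le9C\Delta_C$. Each of $\sqrt{C\Delta_C\mathsf v}$, $\mathsf m$ and $\mathsf v$ is at most $\sqrt{C\Delta_C\mathsf m+\mathsf v}$. Hence (6) implies (5). ∎

### Proof of Theorem 4.7

The upper bound on $\mathfrak R_Q$ is Theorem 4.6 with $\delta=0.1$. For $\mathfrak R_0$ and $\mathfrak R_V$, run the algorithm with $\mathrm{LB}_0$ alone. The first two steps of the preceding proof then apply. We turn to the lower bounds.

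**Construction.** Fix an integer $S\ge1$, numbers $p\in(0,1/2]$ and $t\in(0,1]$, and a hidden vector $\omega\in\{1,2\}^S$. The actions are $0,1,2$, and $\rho_0$ is uniform on states $1,\dots,S$. There are four further states.

- States $\top$ and $\bot$ are absorbing. The reward is $1-\gamma$ at $\top$ and zero everywhere else.
- At state *good*, action $1$ leads to $\top$ and the other actions lead to $\bot$.
- At state *fair*, every action leads to $\top$ or $\bot$ with equal probability.

The transitions from a start state $i$ are as follows.

| Action | to *good* | to *fair* | to $\bot$ | $Q^\star$ |
|---|---|---|---|---|
| $\omega_i$ | $p(1+t)/2$ | $p(1-t)/2$ | $1-p$ | $\gamma^2p(3+t)/4$ |
| $3-\omega_i$ | $p(1-t)/2$ | $p(1+t)/2$ | $1-p$ | $\gamma^2p(3-t)/4$ |
| $0$ | $0$ | $3p/2$ | $1-3p/2$ | $3\gamma^2p/4$ |

At start states, $\mu$ plays each of $1$ and $2$ with probability $2/C$, and plays $0$ otherwise. It plays $0$ at *fair*, $\top$ and $\bot$. Its action at *good* defines two versions.

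- **Version I.** $\mu$ plays $1$. Then $J(\pi^\star)-J(\mu)\le pt/4$.
- **Version II.** $\mu$ plays $0$ and $1$ with equal probability. Then $J(\pi^\star)-J(\mu)\le pt/4+p/C$. Since $V^\mu$ equals $\gamma/2$ at both *good* and *fair*, $Q^\mu$ does not depend on $\omega$.

In both versions, the state-to-state kernel of $\mu$ does not depend on $\omega$. Neither do $V^\mu$ and $d_\mu$.

**Coverage.** Let $\pi^\star$ play $\omega_i$ at $i$, action $1$ at *good*, and action $0$ elsewhere. This policy is optimal. The following events determine its occupancy.

| Event | Probability under $\pi^\star$ | Probability under $\mu$ |
|---|---|---|
| $(i,\omega_i)$ at time 0 | $1/S$ | $2/(CS)$ |
| (*good*, 1) at time 1 | $\le p$ | $\ge p/C$ |
| *fair* at time 1 | $\le p/2$ | $\ge2p/C$ |
| enter $\bot$ at time 1 | $1-p$ | $\ge4(1-p)/C$ |
| enter $\top$ at time 2 | $\le p$ | $\ge2p/C$ |
| enter $\bot$ at time 2 | $\le p/4$ | $\ge p/C$ |

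Hence $\pi^\star\in\Pi_C$ and $J_C=J(\pi^\star)$.

**Testing.** Let $Y=S^{-1}\sum_i(1-\hat\pi(\omega_i|i))\in[0,1]$. By the $Q^\star$ column, the regret is at least $\gamma^2ptY/4\ge ptY/16$.

Flipping $\omega_i$ changes two state-action pairs, whose total $d_\mu$-mass is $4/(CHS)$. At each pair, the squared Hellinger distance is $2p(1-\sqrt{1-t^2})\le2pt^2$. Suppose that
$$pt^2\le CHS/(32N). \tag{9}$$
Squared Hellinger distance is subadditive over independent samples, and total variation is at most $h$. So the two data laws are within total variation $1/2$.

Pair each $\omega$ with its flip at coordinate $i$, as in Assouad's lemma. The two expectations of $1-\hat\pi(\omega_i|i)$ sum to at least $1/2$. Hence $\mathbb EY\ge1/4$ on average over $\omega$, and for some $\omega$ we have $\mathbb P(Y\ge1/8)\ge1/7$. For this $\omega$, the regret is at least $pt/128$ with probability greater than $0.1$.

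**The classes.** We show that (9) and the conditions on $\mathcal P$ can be met whenever $pt^2\le B:=\mathsf m/128$.

- If $\epsilon^2\ge\log M/N$, let $\mathcal P$ contain only the model with $t=0$, and take $S$ large. This model has $h^2\le pt^2$ at the pairs $(i,1)$ and $(i,2)$, and is exact elsewhere. Its error is at most $4pt^2/(CH)\le\epsilon^2$ under $d_\mu$. Under any $d_\pi$ it is at most $pt^2/H\le C\epsilon^2$.
- Otherwise, take $S=\lfloor\log_2M\rfloor\ge\frac12\log M$, and let $\mathcal P$ contain all $2^S$ models.

If we also cap $S$ at $\lfloor\log_2F\rfloor$, then $\mathcal F$ can contain all $2^S$ candidates for $Q^\mu$. The same argument then works with $B=\min\{\mathsf m,\mathsf v\}/128$.

**Parameters.** Take $p=1/2$ in Version I and $p=\frac12\min\{1,C\Delta\}$ in Version II. In both, take $t=\min\{1,\Delta/p,\sqrt{B/p}\}$. Then $\Delta_C\le\Delta$ and $pt^2\le B$. Since $p\ge\Delta/2$, we also have $pt\ge\min\{\Delta/2,\sqrt{pB}\}$. Therefore:

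- Version I gives $\mathfrak R_0\ge\mathfrak R_V\gtrsim\min\{\Delta,\sqrt{\mathsf m}\}$.
- Version I with capped $S$ gives $\mathfrak R_Q\gtrsim\min\{\Delta,\sqrt{\mathsf m},\sqrt{\mathsf v}\}$.
- Version II with $\mathcal F=\{Q^\mu\}$ gives $\mathfrak R_Q\gtrsim\min\{\Delta,\sqrt{\mathsf m},\sqrt{C\Delta\mathsf m}\}$.

The larger of the last two bounds has the claimed order. ∎

## B Proof of Propositions

We use Bernstein's inequality (Boucheron et al., 2013, Section 2.8). If $X_1,\dots,X_n$ are i.i.d. with $|X|\le B$, then with probability at least $1-e^{-n\alpha}$,
$$\frac1n\sum_iX_i\ge\mathbb EX-\sqrt{2\alpha\,\mathbb EX^2}-B\alpha .$$

### Proof of Proposition 4.1

Fix $P\in\mathcal P$. Let $\phi=(\bar P_x-P_x)/(\bar P_x+P_x)$ and
$$G(x)=\sum_z\frac{(\bar P_x(z)-P_x(z))^2}{\bar P_x(z)+P_x(z)}\ \ge\ h^2(P_x,\bar P_x).$$
Then $|\phi|\le1$, $\bar P_x\phi=G/2$ and $\bar P_x\phi^2\le G$. With $h=h_{\bar P}$, Lemma A.1 gives
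$$P_x^\star\phi\ge G/2-2h\sqrt G-2h^2\ge\tfrac38G-10h^2,\qquad P_x^\star\phi^2\le2G+2h^2 .$$

Let $\bar G=\mathbb E_{d_\mu}G$ and $\alpha=\log(2|\mathcal P|/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, all $P$ satisfy
$$S_{\rm mod}(P,\bar P)\ge\tfrac38\bar G-10\epsilon^2-2\sqrt{\alpha(\bar G+\epsilon^2)}-\alpha\ge\bar G/4-11K_0 .$$
The statistic is antisymmetric, so $\bar P\in\mathcal E$. Any $P\in\mathcal E$ has $\bar G\le88K_0$. The triangle inequality then gives $\mathbb E_{d_\mu}h_P^2\le(\sqrt{88}+1)^2K_0\le110K_0$. ∎

### Proof of Proposition 4.2

Condition on the first half of the data. Fix $f$ and take $g=Q^\mu$. Write
$$\xi=T_f-T_g,\qquad \zeta=T_f+T_g,\qquad h=h_{\hat P},\qquad w=w_{f,g},\qquad \ell=w\hat e=\frac{\hat e^2}{|\hat e|+q}.$$
Then $P_x^\star\xi=P_x^\star\zeta=e_f$, $|w|\le1$ and $w^2q\le\ell$. Both $|\xi|$ and $|\zeta|$ are at most $2$. For fixed $x$, the function $\xi$ ranges over an interval of length at most $2$.

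**The test.** Lemma A.1 gives
$$|e_f-\hat e|\le2h\sqrt q+2h^2. \tag{10}$$
Consequently $we_f\ge\ell-2h\sqrt\ell-2h^2\ge\frac34\ell-6h^2$. The same lemma gives
$$w^2P_x^\star\zeta^2\le w^2(2q/\tau+8h^2)\le2\ell/\tau+8h^2 .$$
Let $L=\mathbb E_{d_\mu}\ell$, and recall that $\beta/\tau=\kappa$. With probability at least $1-\delta/2$, all $f$ satisfy
$$S_{\rm val}(f,Q^\mu)\ge\tfrac34L-6K-\sqrt{4\kappa L+16\beta K}-2\beta\ge L/2-12\kappa .$$
Antisymmetry gives $Q^\mu\in\hat{\mathcal F}$. Every $f\in\hat{\mathcal F}$ has $L\le48\kappa$.

**Transfer to a covered policy.** Fix $f\in\hat{\mathcal F}$ and $\pi\in\Pi_C$, and let $X_\pi=\langle|e_f|\rangle_\pi$. We have $\langle\ell\rangle_\pi\le48k$ and $\langle h^2\rangle_\pi\le k$.

The identity $\hat e^2=\ell|\hat e|+\ell q$ implies $|\hat e|\le\ell+\sqrt{\ell q}$. Together with (10) and Cauchy–Schwarz, this gives
$$X_\pi\le50k+9\sqrt{k\langle q\rangle_\pi}.$$
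Lemma A.1 and $\zeta^2\le2\xi^2+8T_g^2$ give
$$q\le6P_x^\star\xi^2+16\tau P_x^\star T_g^2+16h^2 .$$
Moreover, $P_x^\star\xi^2=e_f^2+\mathrm{Var}_{P_x^\star}(\gamma u)$ and $e_f^2\le|e_f|$.

Next, write $r+\gamma V^\mu=(r+\gamma V^\pi)-\gamma(V^\pi-V^\mu)$. Lemma A.2 gives $\langle P^\star T_g^2\rangle_\pi\le4+2\Lambda_\pi$. Thus
$$\langle q\rangle_\pi\lesssim X_\pi+\mathbb V_\pi(u)+\tau+\Lambda_\pi+k .$$
We absorb the term $\sqrt{kX_\pi}$ by the AM–GM inequality and use $k\tau=CH\beta$. This yields
$$X_\pi\lesssim k+\sqrt{k\big(\mathbb V_\pi(u)+\Lambda_\pi\big)}+\sqrt{CH\beta}. \tag{11}$$

**Closing the bound.** Since $u-\gamma\mu[P^\star u]=\mu[e_f]$, identity (1) and Lemma A.2 give $|\rho_0u|\le X_\mu$ and $\mathbb V_\mu(u)\le2X_\mu$.

Apply (11) with $\pi=\mu$ and $C=1$, for which $\Lambda_\mu=0$. Absorbing once more gives $X_\mu\lesssim H\kappa+\sqrt{H\beta}$, which proves (2).

For general $\pi\in\Pi_C$, we have $\mathbb V_\pi(u)\le C\,\mathbb V_\mu(u)\lesssim k+C\sqrt{H\beta}$. Substituting this in (11) proves (3). ∎

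### Proof of Proposition 4.3

Let $\bar r(x)$ be the mean reward and let $\nu_\mu=Hd_\mu$. For $\nu\ge0$ on state-action pairs, define
$$(\mathsf D\nu)(s)=\sum_a\nu(s,a)-\gamma\sum_x\nu(x)P_x^\star(s).$$
We use a standard fact (Puterman, 1994, Section 6.9). If $\nu\ge0$ and $\mathsf D\nu=\iota\ge0$, then $\nu$ is the unnormalized discounted occupancy, from initial measure $\iota$, of the policy proportional to $\nu(s,\cdot)$.

**A relaxation with the same value.** We claim that
$$J_C=\max\Big\{\sum_x\nu(x)\bar r(x):\ 0\le\nu\le C\nu_\mu,\ \ \mathsf D\nu\le\rho_0\Big\}. \tag{12}$$
The unnormalized occupancies of policies in $\Pi_C$ are feasible, so the maximum is at least $J_C$.

Conversely, let $\nu$ be feasible and put $\iota=\rho_0-\mathsf D\nu\ge0$. The unused capacity $\nu'=C\nu_\mu-\nu\ge0$ satisfies $\mathsf D\nu'=(C-1)\rho_0+\iota$. So it is the occupancy of some policy $\pi'$ from that initial measure.

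Let $\nu''$ be the occupancy of $\pi'$ from $\iota$ alone. Then $\nu''\le\nu'$, so $\nu+\nu''\le C\nu_\mu$. Also $\mathsf D(\nu+\nu'')=\rho_0$. Hence $\nu+\nu''$ is the occupancy of a policy in $\Pi_C$. Rewards are nonnegative, so this policy earns at least $\sum_x\nu(x)\bar r(x)$. This proves (12).

**A bounded dual solution.** Linear programming duality applied to (12) gives
$$J_C=\min_{v\ge0}\ \big\{\rho_0v+C\langle(\psi_v)_+\rangle_\mu\big\},\qquad \psi_v(s,a)=\bar r(s,a)+\gamma P^\star_{s,a}v-v(s).$$
Replacing $v$ by $\min\{v,1\}$ does not increase the objective. Indeed, $\psi_v$ does not increase at states with $v(s)\le1$. At the other states it becomes nonpositive, because $\bar r\le1-\gamma$. So we may fix a minimizer $v\in[0,1]^{\mathcal S}$. Write $\psi=\psi_v$.

By (1), $J(\mu)=\rho_0v+\langle\psi\rangle_\mu$. Since $C\ge2$,
$$\Delta_C=(C-1)\langle\psi_+\rangle_\mu+\langle\psi_-\rangle_\mu\ge\langle|\psi|\rangle_\mu .$$

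**Variances.** For any policy $\pi$, the function $u=v-V^\pi\in[-1,1]^{\mathcal S}$ satisfies $u-\gamma\pi[P^\star u]=-\pi[\psi]$. For $\pi\in\Pi_C$, Lemma A.2 therefore gives
$$\mathbb V_\pi(v-V^\pi)\le2\langle|\psi|\rangle_\pi\le2C\Delta_C,$$
$$\mathbb V_\pi(v-V^\mu)\le C\,\mathbb V_\mu(v-V^\mu)\le2C\Delta_C .$$
Since $\sqrt{\mathbb V_\pi}$ is a seminorm, $\Lambda_\pi\le8C\Delta_C$. ∎

### Proof of Proposition 4.5

On $[-1,1]^{\mathcal S}$, the derivative of $\Psi(W)(x)$ with respect to $W(s')$ is
$$\gamma P_x(s')\big[1-2\eta\gamma(W(s')-P_xW)\big].$$
These derivatives are nonnegative and sum to $\gamma$. So the right side of (4) is a monotone $\gamma$-contraction on $[0,1]^{\mathcal S}$, and it has a unique fixed point. Below, $h=h_P$.

**(a)** Let $D=V^\pi-V_P^\pi$ and $y=r+\gamma V^\pi(s')\in[0,1]$. Then
$$|D|\le\pi\big[|(P^\star-P)y|+\gamma P|D|\big].$$
With $b'=\langle h^2\rangle_\pi$, Lemmas A.1–A.3 give $\rho_0|D|\le3(2\sqrt{2b'}+b')+22b'$. This is at most $34\sqrt{b'}$ when $b'\le1$. For $b'>1$ the claim is trivial.

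**(b)** Let $V=V^\pi_{Q^\mu,P,\eta}$ and $W=V-V^\mu$. By Lemma A.1,
$$\gamma(P-P^\star)W\le2h\sqrt{\mathrm{Var}_P(\gamma W)}+2h^2\le\eta\mathrm{Var}_P(\gamma W)+2h^2/\eta .$$
Hence
$$Q^\mu+\Psi(W)\le P^\star(r+\gamma V)+2h^2/\eta .$$
The right side is nonnegative, so the bound survives clipping: $V\le\pi[P^\star(r+\gamma V)+2h^2/\eta]$. Now apply (1).

**(c)** Let $V=V^\pi_{f,P,\eta}$, $U=V^\pi-V_f$ and $D=(V^\pi-V)_+\in[0,1]^{\mathcal S}$. Then $U-D=\min\{V,V^\pi\}-V_f$ lies in $[-1,1]^{\mathcal S}$ and is at most $V-V_f$. By monotonicity,
$$\Psi(V-V_f)\ge\gamma PU-\gamma PD-2\eta\mathrm{Var}_P(\gamma U)-2\eta\mathrm{Var}_P(\gamma D).$$
Since $V^\pi\in[0,1]$, we have $V^\pi-\mathrm{clip}_{[0,1]}(y)\le(V^\pi-y)_+$ for every real $y$. Using (7) and $2\eta\le1/12$, we obtain
$$D\le\pi\Big[c+\gamma PD+\tfrac\gamma{12}\mathrm{Var}_PD\Big],\qquad c=|e_f|+|\gamma(P^\star-P)U|+2\eta\mathrm{Var}_P(\gamma U).$$
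With $\sigma^2=\mathrm{Var}_{P^\star}(\gamma U)$, Lemma A.1 gives
$$c\le|e_f|+2h\sigma+2h^2+4\eta\sigma^2+16\eta h^2\le|e_f|+5\eta\sigma^2+2h^2/\eta .$$
Lemma A.3 and $22\le1/\eta$ complete the proof. ∎

## C Limitation

The results concern statistical cost. AVCO enumerates both classes and solves a max–min problem over policies. We do not claim that it is computationally efficient, and we report no experiments. The analysis assumes i.i.d. transitions, a known behavior policy, known bounds on misspecification, and exact realizability of $Q^\mu$. The minimax rate improves only when $C\Delta<1$ and $\mathsf v<\mathsf m$. Finally, the lower bound for state values is a worst-case statement, so it does not contradict the gains that Chen et al. (2025) observe on particular benchmarks.
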